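# An Uncomputable Answer to Distributed Stochastic Optimization with Dependent States and Independently Lost Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the distributed minimization of a time average cost under time average constraints, when the states are dependent across time and the users may receive different feedback. The state is an uncontrolled function of two consecutive terms of a finite-valued i.i.d. sequence. Its law is known, and all data are rational. Each state is reported to every user after a fixed delay, each report is lost with probability $\delta$, and there is no other communication.

If all users lose the same reports and $\delta<1$, we show that a linear program of computable size approximates the achievable region. If the users lose reports independently, then for every rational $\delta\in(0,1]$ the achievable regions are exactly the upward closures of closed convex hulls of nonempty, bounded, computably enumerable sets of rational points. Two users suffice to realize each of them.

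In the independent case, no algorithm approximates the optimal cost to within a certain constant that depends only on $\delta$. Further, there is one system in which the waiting time needed to come within $\epsilon$ of the best history-dependent policy, with probability $1-\epsilon$, outgrows every computable function of $1/\epsilon$.

## I. Introduction

In stochastic network optimization, a controller observes a random state in each slot and picks an action. It seeks a small time average cost while keeping several time average penalties below given levels. When one controller sees the whole state, the Drift-Plus-Penalty method solves this problem, and dependence between successive states does not change the optimum [1]. In the distributed problem, each user must act after seeing only its own part of the state. For i.i.d. states, Neely [2] showed that the optimum is the value of a finite Linear Program (**LP**), and that past observations do not help.

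Bharath and Vaishali [3], [4] studied independent, non-stationary states. They sought Probably Approximately Correct (PAC) guarantees whose waiting time is expressed through a mixing coefficient, a metric entropy and the feedback delay. As the eventual target, they named a model with (a) dependent states and (b) different data at different nodes. With dependent states, past observations do help, so one must first find what replaces the **LP**. For Markov channels and reliable feedback with bounded, unequal delays, the throughput region still has a finite description [5]. This paper answers the question when the data differ because reports are occasionally lost, and the states have finite memory of length one.

The closest earlier hardness results concern other models. Finite horizon decentralized control is NEXP-complete, and hence decidable [6]. The long-run value of a partially observed Markov decision process cannot be approximated [7], and the approximation problem is complete for the computably enumerable sets [8]. Those proofs let the controller drive the hidden state, whereas our users influence neither the states nor each other's observations. Halting computations that occur in a random word are used in [9] to obtain undecidability for expected values of automata. Distributed synthesis under message loss can also be undecidable [10], for logical specifications that must hold on every run. In our problem, rare failures cost almost nothing, so a rare event must be made to affect a constant fraction of all later slots.

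### A. Main Contribution of the Paper

All results concern states of the form $\omega(t)=\phi(\xi_{t-1},\xi_t)$ with $\xi_t$ i.i.d., rational data, and reports that contain states only.

1. When all users lose the same reports and $\delta<1$, a window of computable length is enough for near-optimality. Without losses, the length is $O(D/\epsilon^2)$ for a given source and delay $D$ (Theorem 1).
2. When losses are independent across users, we determine exactly which sets are achievable regions. For every rational $\delta\in(0,1]$, all sets allowed by convexity, boundedness and enumerability occur (Theorem 2).
3. With independent losses, the optimal cost cannot be approximated, and the PAC waiting time can grow like the Busy Beaver function. The waiting time bound holds even for users who know the system and have unlimited computing power (Theorem 3).

Several tools are borrowed. The test for equality of two counters is due to Freivalds [11], and Condon and Lipton [12] used it to check computations. Our Fourier bound extends the idea behind Witsenhausen's tensorization of maximal correlation [13] to users who see most of each other's data. We also use the Friedgut–Kalai–Naor theorem [14]. The information argument in Theorem 1 follows [15]. Rubinstein [16] showed that a small loss probability can destroy the benefit of common knowledge. The form of Theorem 2 is modeled on the characterization of entropies in [17].

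Sec. II gives the model and Sec. III states the results. Sec. IV discusses their meaning and limits, and Sec. V concludes. The proofs are in the appendices.

## II. System Model

There are $N$ users and slots $t=1,2,\ldots$. In slot $t$, user $i$ observes $\omega_i(t)\in\Omega_i$ and chooses $\alpha_i(t)\in\mathcal A_i$, where all these sets are finite. The vectors $\omega(t)$ and $\alpha(t)$ produce a cost $p_0(t)$ and penalties $p_1(t),\ldots,p_K(t)$. Here $p_k(t)=p_k(\alpha(t),\omega(t))$ for given rational-valued functions $p_k$. Write $p(t)=(p_0(t),\ldots,p_K(t))$ and $\bar p(t)=\frac1t\sum_{\tau\le t}p(\tau)$. Inequalities between vectors are coordinatewise, and logarithms are natural.

**Assumption 1:** There are i.i.d. variables $\xi_0,\xi_1,\ldots$, uniform on a finite set $\Xi$ with $|\Xi|\ge2$, and a function $\phi$ such that $\omega(t)=\phi(\xi_{t-1},\xi_t)$.

Thus the states are stationary, and the states up to slot $t$ are independent of those from slot $t+2$ on. A *system* consists of the finite sets above, $\phi$ and the functions $p_k$. It is known to all users.

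**Assumption 2:** Fix an integer $D\ge1$ and a rational $\delta\in[0,1]$. The report $(s,\omega(s))$ reaches user $i$ at the start of slot $s+D$ with probability $1-\delta$, and otherwise never reaches that user. Losses are independent across slots and independent of $(\xi_t)$. They are *common* if all users lose the same reports, and *independent* if they are independent across users.

A *policy* chooses $\alpha_i(t)$ as a function of $\omega_i(1),\ldots,\omega_i(t)$, the reports received by user $i$, and a shared random variable $X$. The variable $X$ is independent of $(\xi_t)$ and of the losses. Policies need not be computable. The problem is

$$\mathbf{P_0}:\quad \min\ \limsup_{t\to\infty}\mathbb E\,\bar p_0(t)\quad\text{s.t.}\quad \limsup_{t\to\infty}\mathbb E\,\bar p_k(t)\le c_k,\quad k=1,\ldots,K,$$

and its value is denoted by $p^{(opt)}$.

**Definition 1:** The *achievable region* $\mathcal U$ is the set of $c\in\mathbb R^{K+1}$ for which some policy satisfies $\limsup_t\mathbb E\,\bar p_k(t)\le c_k$ for all $k=0,\ldots,K$.

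There are finitely many deterministic rules for choosing the actions in slot $w$. Let $\mathcal R_w$ be the convex hull of their vectors $\mathbb E\,p(w)$, and let $\mathcal U_w=\mathcal R_w+\mathbb R_+^{K+1}$. The polytope $\mathcal R_w$ is rational and can be computed from the system. Optimizing over it is the **LP** with window $w$. The case $w=1$ is the **LP** of [2].

**Definition 2:** The *required window* $W(\epsilon)$ is the least $w$ such that $\mathcal U+\epsilon\mathbf 1\subseteq\mathcal U_w$. The *waiting time* $T(\epsilon)$ is the least $t_0$ such that, for each $c\in\mathcal U$, some policy satisfies

$$\Pr\{\bar p(t)\le c+\epsilon\mathbf 1\}\ge1-\epsilon\quad\text{for all }t\ge t_0 .$$

**Definition 3:** A set $\mathcal V\subseteq\mathbb Q^{K+1}$ is *computably enumerable* (c.e.) if some program halts exactly on the inputs in $\mathcal V$. An *enumerable region* is a set $\overline{\mathrm{conv}}(\mathcal V)+\mathbb R_+^{K+1}$, where $\mathcal V$ is nonempty, bounded and c.e.

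## III. Main Results

We begin by relating the achievable region and the waiting time to the **LP**s.

**Lemma 1:** For either kind of loss, the sets $\mathcal R_w$ increase with $w$, and $\mathcal U=\mathcal R+\mathbb R_+^{K+1}$, where $\mathcal R$ is the closure of their union. If all $p_k$ take values in $[0,1]$ and $0<\epsilon\le1/2$, then

$$W(2\epsilon)\le T(\epsilon)\le\left\lceil \frac{9\,W(\epsilon/3)}{\epsilon^2}\log\frac{K+1}{\epsilon}\right\rceil<\infty .$$

*Proof:* See Appendix A. ∎

So a PAC guarantee always exists, and its waiting time is governed by the required window.

### A. An Approximately Optimal LP under Common Losses

**Theorem 1:** Let Assumptions 1 and 2 hold with common losses and $\delta<1$. Let all $p_k$ take values in $[0,1]$, and let $0<\epsilon<1$. Put $\ell_0=0$ and $\ell_{j+1}=D+m_j\ell_j$, where $m_j$ is the least positive integer such that

$$\big(1-(1-\delta)^{\ell_j}\big)^{m_j}\le\epsilon/2 .$$

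Then $W(\epsilon)\le\ell_n$ for $n=\lceil2\epsilon^{-2}\log|\Xi|\rceil$. In particular, $W(\epsilon)\le nD$ when $\delta=0$.

*Proof:* See Appendix B. ∎

Under common losses with $\delta<1$, one can therefore compute $\mathcal U$ to any accuracy, together with an upper bound on $T(\epsilon)$.

### B. The Achievable Regions under Independent Losses

The next theorem is the main result of the paper.

**Theorem 2:** Fix $K\ge0$, $D\ge1$ and a rational $\delta\in(0,1]$, and let the losses be independent. A subset of $\mathbb R^{K+1}$ is the achievable region of a system satisfying Assumption 1 if and only if it is an enumerable region.

Each enumerable region is realized by a system with two users and $2^{K+3}$ actions per user. This system does not depend on $D$. It can be computed from $\delta$, a program for $\mathcal V$ and a bound on $\mathcal V$.

*Proof:* See Appendix C. ∎

The construction works as follows. Both users see a stream of letters. Very rarely, the letters spell a computation showing that a point $v$ belongs to $\mathcal V$. The users then obtain a noisy reading of a hidden variable, with a noise law that encodes $v$. Each user holds one share of the increments of the hidden variable, so together they can use this single reading in every later slot.

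The main work is to show that no policy does better, although each user sees a fraction $1-\delta$ of the other's shares. A user who happens to receive a long unbroken run of reports learns a great deal. Under independent losses, its partner cannot tell where that run is.

To state the consequences, list the Turing machines effectively in order of their number of states. Let $\mathrm{BB}(n)$ be the longest running time, on the empty tape, among those of the first $n$ machines that halt. This function eventually exceeds every computable function [18].

**Theorem 3:** For each rational $\delta\in(0,1]$ there is $\epsilon_\delta>0$ with the following properties. Consider independent losses, any $D\ge1$, and systems satisfying Assumption 1 with two users, eight actions per user, $K=0$ and cost in $[0,1]$.

- **Part A:** No algorithm computes $p^{(opt)}$ to within $\epsilon_\delta$ for all such systems.
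- **Part B:** There is one such system for which $T(\epsilon_\delta/n^2)\ge\mathrm{BB}(n)$ for all $n\ge1$.

*Proof:* See Appendix D. ∎

## IV. Interpretation of the Results

- **Dependence and unequal data are both needed.** With i.i.d. states, $\mathcal U=\mathcal U_1$ for either kind of loss, because Theorem 1 of [2] allows the users to know the entire past. With dependent states and common losses at a rate below one, Theorem 1 applies. Theorems 1 and 2 can even concern the same source and the same loss rate. Only the correlation between the users' losses differs.

- **Mixing of the states does not control the waiting time.** In Theorem 3 the states are stationary, their law is known, and all their mixing coefficients vanish at lags of two or more. So no computable waiting time of the kind sought in [3] extends to the model with both (a) and (b), if the benchmark is the true optimum. Guarantees relative to the weaker benchmark $\mathcal U_1$ are not ruled out.

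- **Without feedback, the results hold for Markov states.** When $\delta=1$, add a third user who has a single action and observes $\xi_t$. The region does not change. The state becomes a finite Markov chain whose two-step transition matrix has identical rows.

- **Limits.** The reports are not acknowledged and carry neither actions nor penalties, so the users cannot signal to each other. The feedback in [3] also carries $p_1,\ldots,p_K$, which makes no difference in Theorem 3 because $K=0$ there. The systems we construct are large and specially designed. The proof gives $\epsilon_\delta$ of order $\delta^8/\log(2/\delta)$.

## V. Concluding Remarks

We determined what replaces the **LP** of distributed stochastic optimization for states satisfying Assumption 1. When the users share their feedback, an **LP** of computable size remains approximately optimal. When they lose reports independently, at any positive rate, every enumerable region occurs, and the waiting time has no computable bound.

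Two questions remain open. One is whether the region is computable when $0<\delta<1$ and the reported state is itself a Markov chain. The other is whether the bound of Theorem 1, which is a tower of exponentials for $\delta>0$, can be substantially reduced.

## Appendix A: Proof of Lemma 1

Conditioning on $X$ shows that $\mathbb E\,p(t)\in\mathcal R_t$ under every policy. By stationarity, a rule for slot $w$ can be applied in any later slot to the last $w$ slots of data, with the same expected outcome. Hence $\mathcal R_w\subseteq\mathcal R_{w+1}$ and $\mathbb E\,\bar p(t)\in\mathcal R_t$.

Every limit point of $\mathbb E\,\bar p(t)$ therefore lies in the compact set $\mathcal R$, which gives $\mathcal U\subseteq\mathcal R+\mathbb R_+^{K+1}$. Conversely, any $c\in\mathcal R$ is a limit of points $c(t)\in\mathcal R_t$, and shared randomization attains $c(t)$ in slot $t$. This proves the formula for $\mathcal U$. By compactness, $\mathcal R_w\to\mathcal R$ in Hausdorff distance, so $W(\epsilon)<\infty$.

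If the guarantee in Definition 2 holds at $t_0$, then $\mathbb E\,\bar p(t_0)\le c+2\epsilon\mathbf 1$. Thus $W(2\epsilon)\le T(\epsilon)$.

For the upper bound, let $w=W(\epsilon/3)$ and $c\in\mathcal U$. In each slot $\tau\ge w$, independently draw a rule with window $w$ from a mixture whose mean is at most $c+(\epsilon/3)\mathbf 1$. The vectors $p(\tau)$, $\tau\ge w$, are then independent within each residue class modulo $w+1$.

By [19, Theorem 2.1], a sum of at most $t$ variables in $[0,1]$ that splits into $w+1$ families of independent variables exceeds its mean by $x$ with probability at most $\exp\{-2x^2/((w+1)t)\}$. Take $x=\epsilon t/3$. For $t$ at least the stated bound, this probability is at most $\epsilon/(K+1)$, and the first $w$ slots contribute at most $\epsilon/3$ to the average. A union bound over $k$ completes the proof. ∎

## Appendix B: Proof of Theorem 1

Write $\omega_a^b=(\omega(a),\ldots,\omega(b))$, and let

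$$J_j=I\big(\xi_0;\ \omega_{\ell_j+1}^{\ell_{j+1}}\ \big|\ \omega_1^{\ell_j}\big).$$

The chain rule gives $\sum_{j<n}J_j\le\log|\Xi|$. So $J_j\le\epsilon^2/2$ for some $j<n$. Put $\ell=\ell_j$ and $w=\ell_{j+1}\le\ell_n$. We imitate an arbitrary rule for a slot $t>w$ by a randomized rule with window $w$.

Split the slots $t-w+1,\ldots,t-D$ into $m_j$ consecutive groups of length $\ell$. With probability at least $1-\epsilon/2$, some group has no lost report. If there is no such group, the users act arbitrarily. Otherwise, let $s+1,\ldots,s+\ell$ be the first one, taking $s=t-w$ if $\ell=0$.

Since losses are common, all users know $s$ and $\omega_{s+1}^{s+\ell}$. Using $X$, they all draw the same substitute for $\omega_1^s$ from its conditional law given $\omega_{s+1}^{s+\ell}$. They also draw substitute loss indicators for the slots up to $t-w$. Each user then applies the original rule to the resulting history.

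The completed loss pattern has the correct law. Given this pattern, the Kullback–Leibler divergence of the true state sequence from the substituted one is

$$I\big(\omega_1^s;\ \omega_{s+\ell+1}^t\mid\omega_{s+1}^{s+\ell}\big)\le I\big(\xi_s;\ \omega_{s+\ell+1}^t\mid\omega_{s+1}^{s+\ell}\big)\le J_j .$$

The first inequality holds because $\omega_1^s$ and $\omega_{s+1}^t$ are independent given $\xi_s$. The second holds because $t-s\le w$.

By Pinsker's inequality, the total variation distance is at most $\epsilon/2$. Each $\mathbb E\,p_k(t)$ thus changes by at most $\epsilon$ in total. Hence $\mathcal R\subseteq\mathcal R_w+[-\epsilon,\epsilon]^{K+1}$, and Lemma 1 gives $W(\epsilon)\le w$. ∎

## Appendix C: Proof of Theorem 2

The vectors $\mathbb E\,p(w)$ of all deterministic rules, over all $w$, form a nonempty bounded c.e. set. By Lemma 1, every achievable region is therefore enumerable.

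For the converse, we may assume $\mathcal V\subseteq[0,1]^{K+1}$ after an increasing rational affine change of the $p_k$. Let $\mathcal V_t$ be the set of points on which the program for $\mathcal V$ halts within $t$ steps. We construct a system with $\mathcal V\subseteq\mathcal R$ and

$$\mathcal R_t\subseteq\mathrm{conv}(\mathcal V_t\cup\{\mathbf 1\})+\mathbb R_+^{K+1}\quad\text{for all }t.\tag{1}$$

Since $\mathbf 1\ge v$ for every $v\in\mathcal V$, these two facts and Lemma 1 prove the theorem.

We use the following form of the Friedgut–Kalai–Naor (FKN) theorem [14]. There is an absolute integer $C_0\ge1$ such that, if $F:\{\pm1\}^n\to\{\pm1\}$ has Fourier weight at least $1-d$ on the $n$ coordinate functions, then $F$ differs from some coordinate function, or from its negative, with probability at most $C_0d$.

### 1) Constants

Let $m=K+3$, $\Gamma=\mathbb F_2^m$ and $G=2^m$, and let $U$ be the uniform law on $\Gamma$. Write $\chi_a(g)=(-1)^{a\cdot g}$ and $\hat\nu(a)=\sum_g\nu(g)\chi_a(g)$. Let $\mathcal C$ be the set of vectors of Hamming weight one or two. With $e_1,\ldots,e_m$ the unit vectors, let $b_k=e_1+e_2+e_{k+3}$ for $k=0,\ldots,K$. Set

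$$\psi=\frac1{2G},\qquad\gamma=\frac{\delta^4}4,\qquad L=\Big\lceil\frac G{\delta^2}\log\frac{16}{\delta^4\psi^2}\Big\rceil,\qquad\theta=\frac{\delta^2\psi}{8L(G+1)},\qquad\Lambda=4mC_0+1 .$$

Then

$$\zeta:=(1-\delta^2)^{L/G}\le\delta^4\psi^2/16.\tag{2}$$

Call a law on $\Gamma$ *weak* if it equals $(1-\theta)U+\theta\mu$ for some law $\mu$. For $v\in[0,1]^{K+1}$ and an integer $j\ge1$, define $\nu_{v,j}$ by $\hat\nu_{v,j}(0)=1$,

$$\hat\nu_{v,j}(a)=\psi(1-2^{-j})\ \ (a\in\mathcal C),\qquad\hat\nu_{v,j}(b_k)=\psi\Big(1-\frac{v_k}2-2^{-j}\Big),\tag{3}$$

and $\hat\nu_{v,j}(a)=0$ for all other $a$. The coefficients at nonzero $a$ lie in $[0,\psi]$. Hence $\nu_{v,j}$ is a probability law with $\nu_{v,j}\ge U/2$.

### 2) Words that encode the points of $\mathcal V$

A *weighted automaton* assigns to a word $Z=z_1\cdots z_n$ the number $\mathrm{in}^\top M_{z_1}\cdots M_{z_n}\mathrm{out}$, where the vectors and matrices have nonnegative rational entries. The functions obtained in this way include the indicators of regular languages. They are closed under sums, by disjoint unions, and under pointwise products, by tensor products.

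**Lemma 2:** One can compute an alphabet $\Sigma$ with a special letter $\star$, and weighted automata $B$ and $A_g$ $(g\in\Gamma)$, with the following properties. Put $A=\sum_gA_g$. If $A(Z)+B(Z)>0$, then $Z$ contains $\star$ exactly once, and the law

$$\nu_Z(g)=\frac{A_g(Z)+B(Z)/G}{A(Z)+B(Z)}$$

satisfies one of the following:

- $\nu_Z$ is weak.
- $Z$ is a *certificate* for some pair $(v,j)$. This means that $v\in\mathcal V_{|Z|}$, that $\nu_Z=\nu_{v,j}$, and that $Z$ has at least $2Lj$ letters on each side of $\star$.

Every pair with $v\in\mathcal V$ and $j\ge1$ has a certificate.

*Proof:* Counter machines can simulate any program [20]. Take one whose inputs are nonnegative integers $j$ and $(n_g)_{g\in\Gamma}$, and put $n=\sum_gn_g$. The machine runs for at least $2Lj$ steps, passes once through a control state $\star$, and runs for at least $2Lj$ more steps. It then checks that $j,n\ge1$ and that $\frac12U+\frac12(n_g/n)_g=\nu_{v,j}$ for some $v\in[0,1]^{K+1}$. Such a $v$ is unique and rational by (3). If the check succeeds, the machine simulates the program for $\mathcal V$ on $v$, using at least one step per simulated step. Otherwise it runs forever.

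Write a configuration as its control state followed by its counters in unary, with a separate letter for each counter. A word is *well formed* if it is a sequence of configurations such that:

- the first is an initial configuration with $n\ge1$;
- only the last is halting, and $\star$ occurs exactly once;
- successive control states follow the instructions, given which counters are zero.

Well formed words form a regular language. Such a word is a true computation exactly when every counter changes as instructed at every step. Each of these requirements is a test $i=i'$ between the lengths of two unary blocks, after possibly adding one to one of them. Define

$$P_1(Z)=\prod_{\text{tests}}2\cdot2^{i+i'},\qquad P_2(Z)=\prod_{\text{tests}}\big(4^i+4^{i'}\big)$$

on well formed words, and let both vanish elsewhere.

Both functions are given by weighted automata. To see this, fix a counter and the parity of the step. The corresponding tests involve disjoint consecutive pairs of configurations. For $P_2$, an automaton branches at the start of each pair to select one of the two terms, and multiplies by $4$ for each unit of the selected block. For $P_1$, it multiplies by $2$ once per test and for each unit of either block. The product over counters and parities gives $P_1$ and $P_2$.

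A satisfied test contributes equal factors to $P_1$ and $P_2$, and a violated test contributes factors with ratio at most $4/5$. Choose $k_0$ with $(4/5)^{k_0}\le\theta$, and set

$$A_g=n_gP_1^{k_0},\qquad B=nP_2^{k_0}.$$

The factor $n_g$ is obtained by selecting one letter of the corresponding input block. If some test is violated, then $A\le\theta B$, and $\nu_Z$ is weak. If none is violated, then $A=B$ and $\nu_Z=\frac12U+\frac12(n_g/n)_g$, so $Z$ is a certificate. Finally, $2\nu_{v,j}-U$ is a rational probability vector, so every pair with $v\in\mathcal V$ arises from some halting input. ∎

### 3) The system

Let $(Q,\mathrm{in},(M_z),\mathrm{out})$ be the disjoint union of the automata in Lemma 2. Choose $l$ with $G2^{-l/2}\le\theta\psi/2$. For $u,u'\in\Gamma^{l+1}$, define

$$H(u,u')=u^{(0)}+u'^{(0)}+\sum_{i=1}^lu^{(i)}\circ u'^{(i)},$$

where $\circ$ is the coordinatewise product.

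Let $q_t\in Q$ and $g_t,h_t,x_t\in\Gamma$ be uniform and mutually independent over all $t\ge0$. In slot $t\ge1$, generate the following variables, using fresh randomness where needed.

- **Letter.** Set $z_t=z\in\Sigma$ with probability $\kappa M_z(q_{t-1},q_t)$. Set $z_t=\#$ with probability $\kappa\,\mathrm{out}(q_{t-1})\,\mathrm{in}(q_t)$. Otherwise $z_t$ is the blank $\square$. The rational $\kappa>0$ is small enough that the blank always has probability at least $1/2$.
- **Reading.** If $z_t\in\{\star,\square\}$, put $r_t=g_t+\eta_t$. When $z_t=\star$, the noise $\eta_t$ equals $g$ if $q_t$ belongs to $A_g$, and is uniform if $q_t$ belongs to $B$. When $z_t=\square$, the noise is $0$ with probability $\theta$ and is uniform otherwise.
- **Public symbol.** Put $y_t=h_{t-1}+h_t$ if $z_t\in\Sigma\setminus\{\star\}$, and $y_t=h_{t-1}+h_t+r_t$ if $z_t=\star$. Put $y_t=(h_{t-1},h_t)$ if $z_t=\#$, and $y_t=0$ if $z_t=\square$.
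- **Shares of the increment.** Put $\Delta_t=g_{t-1}+g_t$ and $x'_t=x_t+\Delta_t$.
- **Shares of the reading.** If $z_t=\square$, draw $(u_t,u'_t)$ uniformly subject to $H(u_t,u'_t)=r_t$. Otherwise put $u_t=u'_t=0$.

The two users observe

$$\omega_1(t)=(z_t,y_t,x_t,u_t),\qquad\omega_2(t)=(z_t,y_t,x'_t,u'_t).$$

All probabilities are rational. So Assumption 1 holds, with $\xi_t$ consisting of $(q_t,g_t,h_t,x_t)$ and one more finite uniform variable.

Both action sets are $\Gamma$. Let $\pi_\square=\Pr\{z_t=\square\}\ge1/2$, and define

$$\Phi_a=\frac{\chi_a\big(\alpha_1+\alpha_2+H(u,u')\big)}{\theta\psi},\qquad p_k=\frac{\mathbb 1\{z=\square\}}{\pi_\square}\Big[2(1-\Phi_{b_k})+\frac\Lambda\gamma\sum_{a\in\mathcal C}(1-\Phi_a)\Big].\tag{4}$$

Note that $|p_k|$ is bounded by a constant that depends only on $\delta$ and $K$.

Consider the maximal runs of letters from $\Sigma$ in $z_1,\ldots,z_t$. Call a run *framed* if it has a $\#$ immediately on both sides. We need two facts.

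**(F1)** *Given $z_1,\ldots,z_t$, every framed run $Z$ contains exactly one $\star$, and the noise there has law $\nu_Z$. These noises and those of the blank slots are independent.*

Indeed, the conditional law of $q_0,\ldots,q_t$ is proportional to the product of the letter probabilities. The factor belonging to a $\#$ splits into a function of $q_{s-1}$ and a function of $q_s$. So the path of $q$ across a framed run is independent of the rest, and its law is proportional to its weight in the automaton. A path of positive weight stays in one component, and the total weights of the components are $A_g(Z)$ and $B(Z)$.

**(F2)** *Given $z_1,\ldots,z_t$, the symbols $y_1,\ldots,y_t$ determine the readings in the framed runs. Given those readings as well, they are independent of the other variables apart from the $h_s$.*

Indeed, a run of $n$ letters involves $n+1$ of the variables $h_s$, and different runs involve disjoint sets of them. A $\#$ next to the run reveals the variable at that end. If at most one end is revealed, the observed symbols are independent and uniform, whatever the readings are. If both ends are revealed, the symbols are uniform subject to their sum being the reading.

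### 4) Every point of $\mathcal V$ is achievable

Fix $v\in\mathcal V$, $j\ge1$ and a certificate $Z$ for $(v,j)$. The pattern $\#Z\#$ has positive probability, and well separated stretches of letters are independent. So the pattern occurs before slot $t$ with probability tending to one.

Let $s$ be the position of $\star$ in its first occurrence. Both users know $r_s$, by (F2). They play

$$\alpha_1=r_s+x_{s+1}+\cdots+x_t,\qquad\alpha_2=x'_{s+1}+\cdots+x'_t .$$

If $z_t=\square$, then $\alpha_1+\alpha_2+r_t=\eta_s+\eta_t$. By (F1), the conditional mean of $\Phi_a$ is then $\hat\nu_{v,j}(a)/\psi$ for $a\ne0$. Equations (3) and (4) give

$$\mathbb E\,p(t)\to v+\big(2+\Lambda|\mathcal C|/\gamma\big)2^{-j}\,\mathbf 1 .$$

Letting $j\to\infty$ shows that $v\in\mathcal R$. It remains to prove (1).

### 5) What the users know

Fix $t$ and a deterministic rule for slot $t$. Give both users

$$\Pi=\big((z_s,y_s)_{s\le t},\ (u_s,u'_s)_{s<t}\big).$$

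From now on, condition on a value of $\Pi$ with $z_t=\square$.

Let $E_i\subseteq\{1,\ldots,t\}$ be the set of slots whose reports are lost at user $i$, counting also those not yet due. Put $O_i=(E_i,(\Delta_\tau)_{\tau\notin E_i})$, $x=(x_1,\ldots,x_t)$ and $x'=(x'_1,\ldots,x'_t)$. Since $D\ge1$, the action $\alpha_1$ is a function of $(x,u_t,O_1)$, and $\alpha_2$ is a function of $(x',u'_t,O_2)$. The variables $x$, $(g_s)_s$, $\eta_t$, $E_1$ and $E_2$ are independent.

The $g_s$ were drawn uniformly and independently of the noises. So (F1) and (F2) show that $g_0,\ldots,g_t$ are still independent given $\Pi$. Each index $s$, which we call a *site*, is of one of three kinds.

- A *strong* site is the position of $\star$ in a framed certificate for a pair $(v(s),j(s))$. The law of $g_s$ is a translate of $\nu_s:=\nu_{v(s),j(s)}$.
- A *weak* site is a blank slot before $t$, or the position of $\star$ in any other framed run. The law of $g_s$ is weak.
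- All other sites are *free*, and $g_s$ is uniform there.

The $2Lj(s)$ sites on each side of a strong site $s$ are free and belong to its own run.

### 6) A bound for each Fourier mode

Fix $a\ne0$ and $\sigma=(\sigma_1,\ldots,\sigma_t)\in\Gamma^t$, and write $\chi_\sigma(x)=\prod_\tau\chi_{\sigma_\tau}(x_\tau)$. Let $E=E_1\cap E_2$, and define

$$\mu(E)=\max\Big|\mathbb E\big[\chi_\sigma(\Delta)\chi_a(g_t)\ \big|\ (\Delta_\tau)_{\tau\notin E}\big]\Big|,\qquad\lambda(a,\sigma)=\big(\mathbb E\,\mu(E)^2\big)^{1/2}.$$

The maximum is over the possible values of the conditioning variables, with $E$ fixed. For real functions $F(O_1)$ and $F'(O_2)$, we claim that

$$\big|\mathbb E[FF'\chi_\sigma(\Delta)\chi_a(g_t)]\big|\le\lambda(a,\sigma)\,\|F\|_2\|F'\|_2.\tag{5}$$

Given $E_1$ and $E_2$, the product $FF'$ is a function of $(\Delta_\tau)_{\tau\notin E}$. So the left side of (5) is at most

$$\mathbb E\big[\mu(E)\,|FF'|\big]\le\mathbb E\Big[\mu(E)\,\mathbb E[F^2\mid E_1]^{1/2}\,\mathbb E[F'^2\mid E_2]^{1/2}\Big].$$

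The Cauchy–Schwarz inequality and the independence of $E_1$ and $E_2$ now give (5). This is the step that fails under common losses.

Call $\sigma$ the *step at $s$* if $\sigma_\tau=0$ for $\tau\le s$ and $\sigma_\tau=a$ for $\tau>s$.

**Lemma 3:** If $\sigma$ is the step at a strong site $s$, then $\lambda(a,\sigma)\le\hat\nu_s(a)+\psi2^{-j(s)}$. For every other $\sigma$, we have $\lambda(a,\sigma)\le(1-\gamma)\psi$.

*Proof:* Extend $\sigma$ by $\sigma_\tau=0$ for $\tau\le0$ and $\sigma_\tau=a$ for $\tau>t$. Regard the sites outside $[0,t]$ as free. Then

$$\chi_\sigma(\Delta)\chi_a(g_t)=\prod_s\chi_{\sigma_s+\sigma_{s+1}}(g_s).$$

Call $\tau$ a *cut* if $\tau\in E$ or $\tau\notin[1,t]$. The integers are cuts independently, each with probability at least $\delta^2$. Consecutive cuts $\tau<\tau'$ bound a *segment* $\{\tau,\ldots,\tau'-1\}$ of sites, whose *charge* is $\sigma_\tau+\sigma_{\tau'}$.

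Given the increments outside $E$, the segments are independent, and the values of $g$ on each are known up to a common shift. So the conditional expectation in $\mu(E)$ is, up to sign, a product over segments. The factor of a segment is the Fourier coefficient, at its charge, of the conditional law of its shift. Every factor has modulus at most one. For a nonzero charge $a'$, there are two better bounds.

(i) If the segment consists of one strong site $s$ and free sites, its factor has modulus $\hat\nu_s(a')\le\psi$.

(ii) If the segment has no strong site and at most $4L$ weak sites, its factor has modulus at most $\delta^2\psi/2$. Indeed, a weak law lies between $(1-\theta)U$ and $(1+G\theta)U$. So the law of the shift is at least

$$\Big(\frac{1-\theta}{1+G\theta}\Big)^{4L}U\ge\big(1-4L(G+1)\theta\big)U=\Big(1-\frac{\delta^2\psi}2\Big)U .$$

Now partition the integers into intervals called *blocks*. Each strong site $s$ gets a left block $(s-Lj(s),s]$ and a right block $(s,s+Lj(s)]$. The gaps that remain have length at least $2L$, and we divide them into blocks with lengths in $[L,2L)$.

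Label each block by a most frequent value of $\sigma$ on it. Say that a block is *hit* if it contains a cut at which $\sigma$ equals the label. The label occurs at least $L/G$ times, so a block fails to be hit with probability at most $\zeta$.

The labels are $0$ far to the left and $a$ far to the right. Fix two adjacent blocks with different labels. If both are hit, some segment between the two cuts has nonzero charge. If these are the two blocks of one strong site, then (i) or (ii) applies to that segment. Otherwise the segment contains no strong site, since a strong site is the last element of its left block. It also contains at most $4L$ weak sites, so (ii) applies. Hence, for every $\sigma$,

$$\Pr\{\mu(E)>\psi\}\le2\zeta.\tag{6}$$

Let $J=\{s:\sigma_s\ne\sigma_{s+1}\}$, which is nonempty. There are three cases.

*Case 1: $J$ contains a site $s$ that is not strong.* With probability at least $\delta^4$, both $s$ and $s+1$ are cuts, and then (ii) applies to the segment $\{s\}$. By (2) and (6),

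$$\lambda(a,\sigma)^2\le(1-\delta^4)\psi^2+\delta^4\psi^2/4+2\zeta\le(1-\delta^4/2)\psi^2\le(1-\gamma)^2\psi^2 .$$

In the other two cases, $J$ contains only strong sites, so $\sigma$ is constant on every block.

*Case 2: $J$ contains at least two sites.* Choose two of them. Except with probability $4\zeta$, their four blocks are hit, and then (i) applies to two different segments. Thus

$$\lambda(a,\sigma)^2\le\psi^4+4\zeta\le\psi^2/2\le(1-\gamma)^2\psi^2 .$$

*Case 3: $J=\{s\}$.* Then $\sigma$ is the step at $s$. Both blocks of $s$ contain a cut, except with probability at most $2(1-\delta^2)^{Lj(s)}\le2\zeta^{j(s)}\le\psi^24^{-j(s)}$. When they do, (i) applies with charge $a$. So $\lambda(a,\sigma)^2\le\hat\nu_s(a)^2+\psi^24^{-j(s)}$. ∎

### 7) Separating the two users

Let $f(x,u)$ be a $\Gamma$-valued function of uniform arguments, and put $X_s=x_{s+1}+\cdots+x_t$. For $a\ne0$, define

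$$\rho_a(s)=\big(\mathbb E\,\chi_a(f+X_s)\big)^2 .$$

This is the Fourier weight of $\chi_a(f)$ on the step at $s$. Put $c_a(s)=1$ for $a\in\mathcal C$, and $c_{b_k}(s)=1-v_k(s)/2$. For these $a$, define

$$S_a(f)=\sum_{s\text{ strong}}c_a(s)\rho_a(s)+(1-\gamma)\Big(1-\sum_{s\text{ strong}}\rho_a(s)\Big).$$

Let $f_i$ be the rule of user $i$ with $O_i$ held fixed, so that $f_i$ is a random function. We claim that

$$\mathbb E\,\Phi_a\le\tfrac12\,\mathbb E\,S_a(f_1)+\tfrac12\,\mathbb E\,S_a(f_2).\tag{7}$$

Write $\chi_a(\alpha_1)=F_0+F_1$, where $F_0$ is the average over $u_t$. Similarly, write $\chi_a(\alpha_2)=F'_0+F'_1$, where $F'_0$ is the average over $u'_t$. Given all other variables, the density of $(u_t,u'_t)$ relative to the uniform law is

$$1+\sum_{a'\ne0}\chi_{a'}(r_t)\,\chi_{a'}\big(H(u,u')\big).$$

Each kernel $\chi_{a'}(H(u,u'))$ has zero row and column means, because of the terms $u^{(0)}$ and $u'^{(0)}$. Up to signs and repeated rows and columns, it is a Hadamard matrix of order at least $2^l$. Its operator norm on $L^2$ of the uniform law is therefore at most $2^{-l/2}$. Using the choice of $l$, and then averaging over $\eta_t$, we obtain

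$$\theta\psi\,\mathbb E\,\Phi_a\le\theta\,\mathbb E\big[F_0F'_0\chi_a(g_t)\big]+\frac{\theta\psi}2\|F_1\|_2\|F'_1\|_2 .$$

Expand $F_0=\sum_\sigma\hat F_\sigma(O_1)\chi_\sigma(x)$ and $F'_0=\sum_\sigma\hat F'_\sigma(O_2)\chi_\sigma(x')$. Since $x'=x+\Delta$, averaging over $x$ leaves only the terms with equal indices. By (5),

$$\mathbb E\,\Phi_a\le\sum_\sigma\frac{\lambda(a,\sigma)}\psi\|\hat F_\sigma\|_2\|\hat F'_\sigma\|_2+\frac12\|F_1\|_2\|F'_1\|_2 .$$

By Lemma 3 and (3), the coefficient of the step at a strong site $s$ is at most $c_a(s)$. Every other coefficient, including the final $1/2$, is at most $1-\gamma$. Bounding each product of norms by half the sum of their squares and applying Parseval's identity gives (7).

### 8) Rigidity and the end of the proof

The last lemma shows that a user gains nothing by drawing on different strong sites for different penalties.

**Lemma 4:** For every $f$ there is $v\in\mathcal V_t\cup\{\mathbf 1\}$ such that

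$$2\big(1-S_{b_k}(f)\big)+\frac\Lambda\gamma\sum_{a\in\mathcal C}\big(1-S_a(f)\big)\ge v_k,\qquad k=0,\ldots,K.$$

*Proof:* Let $d=\sum_{a\in\mathcal C}\big(1-\sum_{s\text{ strong}}\rho_a(s)\big)$. The second term on the left equals $\Lambda d$, and the first is nonnegative. If $d\ge1/\Lambda$, take $v=\mathbf 1$. So assume $d<1/\Lambda$, that is,

$$1-4mC_0d>d.\tag{8}$$

Fix $i\le m$. The characters $\chi_{e_i}(X_s)$, for $s$ strong, correspond to linearly independent forms over $\mathbb F_2$. So they can be completed to a coordinate system for $(x,u)$. They carry weight at least $1-d$ of $\chi_{e_i}(f)$.

By the FKN theorem, $\chi_{e_i}(f)$ agrees with a signed coordinate except with probability $C_0d$. That coordinate carries weight at least $1-4C_0d>d$. It must therefore be $\chi_{e_i}(X_{s_i})$ for some strong site $s_i$. Consequently, except with probability $mC_0d$, the function $f$ equals a function $f^*$ whose $i$th bit is the $i$th bit of $X_{s_i}$ plus a constant.

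For each $a\ne0$, the function $\chi_a(f^*)$ is a signed character. It carries weight at least $1-4mC_0d$ of $\chi_a(f)$. Suppose that $s_i\ne s_{i'}$, and take $a=e_i+e_{i'}\in\mathcal C$. Then this character differs from every $\chi_a(X_s)$, so its weight is at most $d$. This contradicts (8).

Hence all the $s_i$ equal one strong site $s$, and $\rho_{b_k}(s)\ge1-\Lambda d$ for every $k$. It follows that

$$2\big(1-S_{b_k}(f)\big)\ge v_k(s)\rho_{b_k}(s)\ge v_k(s)-\Lambda d .$$

Take $v=v(s)$. It lies in $\mathcal V_t$, because its certificate has length at most $t$. ∎

By (7) and Lemma 4, the conditional mean given $\Pi$ of the vector of brackets in (4) dominates a point of $\mathrm{conv}(\mathcal V_t\cup\{\mathbf 1\})$. The vector $\mathbb E\,p(t)$ is the average of these conditional means under the law of $\Pi$ given $z_t=\square$. This proves (1), and with it Theorem 2. ∎

## Appendix D: Proof of Theorem 3

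Use the construction of Appendix C with $K=0$, so that each user has eight actions. By (4), $|p_0|\le B_\delta$ for an integer $B_\delta=O(\delta^{-8}\log(2/\delta))$ that does not depend on $\mathcal V$. Replace the cost by $(p_0+B_\delta)/(2B_\delta)$, which lies in $[0,1]$, and put $\epsilon_\delta=1/(9B_\delta)$.

**Part A.** Given a Turing machine, let $\mathcal V=\{0,1\}$ if it halts, and $\mathcal V=\{1\}$ otherwise. A program for $\mathcal V$, and hence the system, can be computed from the machine. By Theorem 2, $p^{(opt)}$ equals $1/2$ in the first case and $1/2+1/(2B_\delta)$ in the second. An approximation to within $\epsilon_\delta$ would thus decide the halting problem.

**Part B.** Let $\mathcal H_s$ be the set of $i\le s$ such that the $i$th machine halts within $s$ steps, and put

$$v^{[s]}=1-\sum_{i\in\mathcal H_s}\frac1{i(i+1)}.$$

These numbers decrease to a limit $v^{[\infty]}\ge0$. Let $\mathcal V=\{v^{[s]}:s\ge1\}$, with the program that compares its input with $v^{[1]},v^{[2]},\ldots$ in turn. Then every point of $\mathcal V_t\cup\{1\}$ is at least $v^{[t]}$.

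If $t<\mathrm{BB}(n)$, one of the first $n$ machines halts but is missing from $\mathcal H_t$. By (1) and Theorem 2, after rescaling,

$$\min\mathcal R_t-p^{(opt)}\ge\frac{v^{[t]}-v^{[\infty]}}{2B_\delta}\ge\frac1{2B_\delta\,n(n+1)}>\frac{2\epsilon_\delta}{n^2}.$$

Thus $W(2\epsilon_\delta/n^2)\ge\mathrm{BB}(n)$, and Lemma 1 gives $T(\epsilon_\delta/n^2)\ge\mathrm{BB}(n)$. ∎
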